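# A Short Proof of Global Convergence for Nested Alternating Minimization with FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract** Gur, Sabach and Shtern proved that alternating minimization, with FISTA nested in its strongly convex subproblems, converges globally to critical points of non-convex and non-smooth problems. We give a short, self-contained proof of this theorem. Two applications of the proximal gradient inequality show that a complete FISTA run of any length is a sufficient decrease step, and a classical telescoping argument finishes the proof. Neither the convergence rate of FISTA nor a theory of descent with errors is needed. As a result, the number of inner iterations, originally required to grow exponentially, can be arbitrary. Like the original proof, ours uses Lipschitz continuity of the gradient of the coupling function on bounded sets. We make this hypothesis explicit, and show by a separate example that the theorem is false without it.

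**Keywords** Alternating minimization · Nested algorithms · FISTA · Sufficient decrease · Kurdyka–Łojasiewicz property

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

In non-convex and non-smooth optimization, a realistic goal for an algorithm is global convergence, that is, convergence of the whole sequence of iterates to a critical point. The standard way to prove it [1, 2, 5] combines the Kurdyka–Łojasiewicz (KL) property with two estimates. The decrease of the objective in one iteration must control both the length of the step and the norm of a subgradient.

When the variables are split into blocks, alternating minimization updates one block at a time. The two estimates are well known when each update is a single proximal gradient step [5]. Inertial steps can also be handled, under restrictions on the extrapolation weights [9, 12, 16].

The nested alternating minimization (NAM) scheme of Gur, Sabach and Shtern [7] instead runs several iterations of an inner method on each block. In [8, Theorem 3.1], the same authors establish global convergence when the subproblems are strongly convex and the inner method is FISTA [4]. Since FISTA is not monotone, they derive the two estimates only up to additive errors, using its $O(1/j^2)$ rate. They make the errors summable by letting the number of inner iterations grow exponentially, and then apply the convergence theorem with errors of [7]. We know of no other proof of their result.

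Our argument is closest to work on restarted FISTA for a single convex problem. The function values of FISTA never exceed the initial one [6, Proposition 1], because a simple energy is non-increasing; see Wen, Chen and Pong [14, Lemma 3.1]. The linear convergence theorem of [14] needs extrapolation weights bounded away from 1, which excludes runs of unbounded length. Fercoq and Qu [6, Theorem 1] show that, under quadratic growth, a run of any length contracts the distance to the solution set. Their proof is an induction based on the accelerated Lyapunov inequality. We need only the energy, together with a device from Nesterov's analysis of the proximal gradient method [11]: comparing one step with the points of a segment.

### 1.1 Our Contribution

- **A short proof.** The total decrease over a FISTA run controls the distance from the starting point to *every* inner iterate (Proposition 3.1). This gives both standard estimates with no errors. The rate of FISTA, the minimizers of the subproblems, the auxiliary bounds of [8, Appendices A and B] and the framework of [7] are no longer needed. The remaining KL argument is that of [2, 5], and we include it in full.
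- **Arbitrary inner iteration counts.** The proof applies to any positive numbers of inner iterations, bounded or not.
- **The smoothness hypothesis.** The proof in [8] uses Lipschitz continuity of the gradient of the coupling function on compact sets, treating it as a consequence of continuous differentiability. We show that it has to be assumed (Proposition 3.2). The convergence proof does not depend on this example.

Section 2 describes the problem and the algorithm, Sect. 3 contains the analysis, and Sect. 4 concludes. The two propositions are proved in the appendix.

## 2 The NAM Scheme with FISTA

Following [8], we study the problem

$$
\min_{z,u}\ F(z,u)\equiv G(z,u)+\sum_{i=1}^p g_i(z_i)+g_0(u), \tag{P}
$$

where $z=(z_1,\dots,z_p)$, $z_i\in\mathbb R^{d_i}$ and $u\in\mathbb R^{d_0}$. The function $G$ is continuously differentiable, and $g_0,\dots,g_p$ are proper and lower semi-continuous, with values in $(-\infty,\infty]$. The objective $F$ is bounded from below and has the KL property.

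We write $\partial$ for the limiting subdifferential, and call $w=(z,u)$ critical if $0\in\partial F(w)$. The KL property [1] means the following. For every $\bar w$ with $\partial F(\bar w)\neq\emptyset$, there are an open neighborhood $U$ of $\bar w$, a number $\eta>0$ and a continuous concave function $\chi\colon[0,\eta)\to[0,\infty)$ such that $\chi(0)=0$, $\chi$ is $C^1$ with $\chi'>0$ on $(0,\eta)$, and

$$
\chi'\big(F(w)-F(\bar w)\big)\,\|\xi\|\ge 1 \tag{1}
$$

whenever $w\in U$, $0<F(w)-F(\bar w)<\eta$ and $\xi\in\partial F(w)$.

Besides Fermat's rule, we use two basic facts [13, 8.7, 8.8(c) and 10.5]. The first is the formula

$$
\partial F(z,u)=\nabla G(z,u)+\partial g_1(z_1)\times\dots\times\partial g_p(z_p)\times\partial g_0(u). \tag{2}
$$

The second is closedness: if $w^k\to\bar w$, $F(w^k)\to F(\bar w)$ and $\partial F(w^k)\ni\xi^k\to0$, then $\bar w$ is critical.

At outer iteration $k$, the subproblem of block $i$ is to minimize $\Psi_i^k\equiv\varphi_i^k+g_i$, where

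$$
\varphi_i^k(x)\equiv G\big(z_1^{k+1},\dots,z_{i-1}^{k+1},x,z_{i+1}^k,\dots,z_p^k,u^{k+1}\big)
$$

is assumed to have an $L_i^k$-Lipschitz gradient, with $L_i^k>0$.

**Algorithm 1 (NAM with FISTA)** Choose $(z^0,u^0)$ and integers $j_i^k\ge1$. For $k=0,1,\dots$:

1. Pick $u^{k+1}\in\operatorname{argmin}_u F(z^k,u)$.
2. For $i=1,\dots,p$ in turn, write $\varphi=\varphi_i^k$, $g=g_i$, $L=L_i^k$ and $J=j_i^k$. Starting from $x^0=y^0=z_i^k$ and $t_0=1$, compute for $j=0,\dots,J-1$

$$
x^{j+1}=\operatorname{argmin}_x\Big\{g(x)+\langle\nabla\varphi(y^j),x-y^j\rangle+\frac L2\|x-y^j\|^2\Big\}, \tag{3}
$$

$$
t_{j+1}=\frac{1+\sqrt{1+4t_j^2}}2,\qquad y^{j+1}=x^{j+1}+\frac{t_j-1}{t_{j+1}}\,(x^{j+1}-x^j), \tag{4}
$$

and set $z_i^{k+1}=x^J$.

**Remark 2.1** (i) In [8], the counts are $j_i^k=s+2^{\lfloor k/r\rfloor}-1$ for fixed positive integers $s$ and $r$. We impose no such rule.

(ii) Since $1=t_0\le t_1\le\cdots$, the extrapolation weights in (4) lie in $[0,1]$, and the first one is zero. Hence

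$$
y^0=x^0,\qquad y^1=x^1,\qquad \|y^{j+1}-x^{j+1}\|\le\|x^{j+1}-x^j\|. \tag{5}
$$

We use nothing else about the points $y^j$.

## 3 Convergence Analysis

### 3.1 The Strongly Convex Setting

Along a bounded sequence of iterates, Assumptions 1 and 2 of [8] give the following.

**Assumption 1** There is $\bar L>0$ with $L_i^k\le\bar L$ for all $i$ and $k$.

**Assumption 2** There is $\sigma>0$ such that, for $i=1,\dots,p$ and all $k$, the functions $\varphi_i^k$ and $g_i$ are convex and their sum $\Psi_i^k$ is $\sigma$-strongly convex.

The proof in [8] also uses the next property, in the last part of its Appendix B. Section 3.2 explains why we list it separately.

**Assumption 3** The gradient $\nabla G$ is Lipschitz continuous on bounded sets.

With the counts of Remark 2.1(i), the following result gives [8, Theorem 3.1].

**Theorem 3.1** *Suppose that Algorithm 1, with arbitrary counts $j_i^k\ge1$, produces a bounded sequence $\{(z^k,u^k)\}_{k\ge0}$, and that Assumptions 1–3 hold. Then $\sum_k\|z^{k+1}-z^k\|<\infty$, so $\{z^k\}_{k\ge0}$ converges to a point $z^*$. Moreover, $(z^*,u^*)$ is a critical point of $F$ for every limit point $u^*$ of $\{u^k\}_{k\ge0}$.*

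The proof rests on one estimate for a single FISTA run, whose short proof is in Appendix A.

**Proposition 3.1** *Let Assumptions 1 and 2 hold. Let $x^0,\dots,x^J$, with $J\ge1$, be the inner iterates for a subproblem $\Psi=\Psi_i^k$, and suppose that $\Psi(x^0)<\infty$. Then*

$$
c\,\|x^j-x^0\|^2\le\Psi(x^0)-\Psi(x^J)\quad\text{for } j=0,\dots,J,\qquad\text{where } c\equiv\frac{\sigma^2}{8(\bar L+\sigma)}.
$$

**Proof of Theorem 3.1** Write $w^k=(z^k,u^k)$ and $F_k=F(w^k)$. The updates make $F_k$ finite for $k\ge2$, so after discarding two iterates we may assume it is always finite.

*Step 1: The decrease controls the step and a subgradient.* The update of $u$ does not increase $F$, and by Proposition 3.1 neither does the update of any $z_i$. Thus $F_k$ decreases to a finite limit $F_*$, and

$$
\delta_k\equiv\sqrt{F_k-F_{k+1}}\to0 .
$$

Each block update in iteration $k$ lowers $F$ by at most $\delta_k^2$. By Proposition 3.1, all inner iterates of block $i$ therefore lie within $\delta_k/\sqrt c$ of $z_i^k$. Let $\hat y_i^k$ denote the point $y^{J-1}$ from which the last step of that block is taken. Using (5), we get

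$$
\|z_i^{k+1}-z_i^k\|\le\frac{\delta_k}{\sqrt c},\qquad \|\hat y_i^k-z_i^{k+1}\|\le\frac{4\delta_k}{\sqrt c}. \tag{6}
$$

The optimality conditions for this last step and for the update of $u$ are

$$
\begin{aligned}
v_i^{k+1}&\equiv L_i^k(\hat y_i^k-z_i^{k+1})-\nabla\varphi_i^k(\hat y_i^k)\in\partial g_i(z_i^{k+1}),\\
v_0^{k+1}&\equiv-\nabla_uG(z^k,u^{k+1})\in\partial g_0(u^{k+1}).
\end{aligned}
$$

By (2),

$$
\xi^{k+1}\equiv\nabla G(w^{k+1})+(v_1^{k+1},\dots,v_p^{k+1},v_0^{k+1})\in\partial F(w^{k+1}).
$$

Each gradient in the optimality conditions is a partial gradient of $G$ at a point whose last block is $u^{k+1}$. By (6), these points lie within $O(\delta_k)$ of $w^{k+1}$, and in particular in a fixed bounded set. Assumptions 1 and 3, together with (6), now give a constant $C>0$ such that

$$
\|\xi^{k+1}\|\le C\delta_k\qquad\text{for all }k. \tag{7}
$$

*Step 2: Every limit point is critical and has value $F_*$.* Let $w^k\to\bar w=(\bar z,\bar u)$ along a subsequence. By (6), also $z^{k-1}\to\bar z$ along it. Convexity of $g_1,\dots,g_p$ and minimality of $u^k$ give

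$$
\begin{aligned}
g_i(z_i^k)&\le g_i(\bar z_i)+\langle v_i^k,z_i^k-\bar z_i\rangle,\\
g_0(u^k)&\le g_0(\bar u)+G(z^{k-1},\bar u)-G(z^{k-1},u^k).
\end{aligned}
$$

The vectors $v_i^k$ are bounded, because $\xi^k$ and $\nabla G(w^k)$ are. Summing these inequalities, adding $G(w^k)$ and passing to the limit yields $F_*\le F(\bar w)$. Lower semi-continuity gives the reverse inequality, so $F(\bar w)=F_*$. Since $\xi^k\to0$, closedness shows that $\bar w$ is critical.

*Step 3: Finite length.* By (6) and Step 2, it remains to prove that $\sum_k\delta_k<\infty$. This is clear if $F_k=F_*$ for some $k$, so suppose that $F_k>F_*$ for all $k$.

The limit points of $\{w^k\}$ form a compact set. By Step 2, inequality (1) is available at each of them, with $F(\bar w)=F_*$. Cover this set by finitely many of the neighborhoods $U$, and let $\chi$ be the sum of the corresponding functions on their common domain. For all large $k$, say $k\ge K\ge1$, the point $w^k$ lies in one of these neighborhoods and $F_k-F_*$ lies in the domain of $\chi$. Then (1) and (7) give

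$$
C\delta_{k-1}\,\chi'(F_k-F_*)\ge1 .
$$

Put $\chi_k=\chi(F_k-F_*)$. By concavity, $\chi_k-\chi_{k+1}\ge\chi'(F_k-F_*)\,\delta_k^2$. Therefore $\delta_k^2\le C\delta_{k-1}(\chi_k-\chi_{k+1})$, and the arithmetic–geometric mean inequality gives

$$
2\delta_k\le\delta_{k-1}+C(\chi_k-\chi_{k+1}).
$$

Summing over $k=K,\dots,N$, we obtain $\sum_{k=K}^N\delta_k\le\delta_{K-1}+C\chi_K$ for every $N\ge K$. □

**Remark 3.1** (i) By Remark 2.1(ii), the theorem holds for any extrapolation weights in $[0,1]$, provided that the first weight of each run is zero.

(ii) Assumption 3 is used only for (7). Without it, uniform continuity of $\nabla G$ on bounded sets still gives $\xi^k\to0$, so every limit point is still critical.

### 3.2 The Role of the Smoothness Assumption

In [8, Appendix B], Assumption 3 is inferred from the continuous differentiability of $G$. This inference is not valid, even when every subproblem has a Lipschitz gradient. The next result, proved in Appendix B below, shows that no proof of the theorem can simply omit the assumption.

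**Proposition 3.2** *There are an instance of Problem (P), meeting all the requirements of Sect. 2, and a bounded sequence $\{(z^k,u^k)\}_{k\ge0}$ with the following properties. The sequence is generated by Algorithm 1 for every choice of the counts $j_i^k\ge1$, Assumptions 1 and 2 hold, and $\{z^k\}_{k\ge0}$ does not converge.*

Assumption 3 holds whenever $G$ is twice continuously differentiable. This covers the matrix factorization and image deblurring models of [8], in which $G$ is a polynomial.

## 4 Conclusion

A single FISTA iteration may increase the objective, but a complete run on a strongly convex subproblem is a sufficient decrease step, with a constant independent of the length of the run. Global convergence of NAM with FISTA therefore follows from the classical KL argument, and it places no restriction on the number of inner iterations.

## Appendix

## A Proof of Proposition 3.1

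Let $m_j$ be the function minimized in (3), plus the constant $\varphi(y^j)$. The descent lemma and the convexity of $\varphi$ give $\Psi\le m_j\le\Psi+\frac L2\|\cdot-y^j\|^2$. Since $m_j$ is $L$-strongly convex with minimizer $x^{j+1}$, we obtain the usual proximal gradient inequality [4]:

$$
\Psi(x^{j+1})+\frac L2\|x-x^{j+1}\|^2\le\Psi(x)+\frac L2\|x-y^j\|^2\qquad\text{for all }x. \tag{8}
$$

First take $x=x^j$. By (5), the energy $E_j\equiv\Psi(x^j)+\frac L2\|y^j-x^j\|^2$ is then non-increasing. As $y^0=x^0$ and $y^1=x^1$, it follows that

$$
\Psi(x^j)\le E_0=\Psi(x^0)\quad(0\le j\le J),\qquad \Psi(x^J)\le E_1=\Psi(x^1). \tag{9}
$$

Next apply (8) to the first step, at the point $x=(1-\lambda)x^0+\lambda x^j$ with $\lambda\in[0,1]$. By (9) and the strong convexity of $\Psi$,

$$
\Psi(x^J)\le\Psi(x^1)\le\Psi(x)+\frac{\bar L\lambda^2}2\|x^j-x^0\|^2\le\Psi(x^0)-\frac{\sigma\lambda(1-\lambda)-\bar L\lambda^2}2\,\|x^j-x^0\|^2 .
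$$

For $\lambda=\sigma/(2(\bar L+\sigma))$, the last fraction equals $c$. □

## B Proof of Proposition 3.2

The iterates will follow a spiral of infinite length, as in the example of Bauschke and Noll for alternating projections [3]. Two additional scalar blocks never move, but supply the slope required by the KL property. They are coupled to the spiral through a variant of $rs\log(r^2+s^2)$, the classical example of a function whose pure second derivatives are bounded while its mixed derivative is not.

*The coupling.* Let $\Lambda(q)=\log(1+1/q)$, and define

$$
h(r,s)=\tfrac15\,rs\,\Lambda(r^2+s^2),\qquad h(0,0)=0 .
$$

The function $h$ is continuous, bounded, and zero on both axes. Its gradient tends to zero at the origin, so $h$ is $C^1$. Away from the origin we have $5h_{rr}=6rs\Lambda'+4r^3s\Lambda''$, where $|\Lambda'(q)|\le1/q$ and $|\Lambda''(q)|\le1/q^2$. Hence $|h_{rr}|\le1$ everywhere, and by symmetry $|h_{ss}|\le1$.

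*The spiral.* Let $\gamma(\theta)=(\cos\theta,\sin\theta,1/\theta)$ and $\theta_n=\log\log n$. For large $n$, put

$$
a_n=\gamma(\theta_n),\quad \ell_n=\|a_{n-1}-a_n\|,\quad e_n=\frac{a_{n-1}-a_n}{\ell_n},\quad f_n=\sum_{m>n}\ell_m^2,\quad \rho_n=h_s(\ell_n,0).
$$

Since $\|\gamma'(\theta)\|\to1$ and $\rho_n=\frac15\ell_n\Lambda(\ell_n^2)$, we have

$$
\ell_n\sim\frac1{n\log n},\qquad f_n\sim\frac1{n\log^2n},\qquad\rho_n\sim\frac2{5n}. \tag{10}
$$

Fix $N$ so large that $\theta_{n-1}>0$, $\rho_n\le\frac12$ and $f_n\le(\theta_n(\theta_n+1))^{-2}$ for all $n\ge N$. We claim that

$$
\|a_n-a_m\|^2+f_m\ge f_n\quad\text{for all }m,n\ge N,\quad\text{with equality if }m=n+1. \tag{11}
$$

The equality and the case $m\le n$ are immediate. Suppose that $\theta_n<\theta_m\le\theta_n+1$. Since $\langle\gamma'(\theta),\gamma'(\tau)\rangle=\cos(\theta-\tau)+(\theta\tau)^{-2}>0$ for $|\theta-\tau|\le1$, the increments between $a_n$ and $a_m$ have pairwise positive inner products. Thus $\|a_n-a_m\|^2\ge\sum_{l=n+1}^m\ell_l^2=f_n-f_m$. If instead $\theta_m>\theta_n+1$, the third coordinate alone gives $\|a_n-a_m\|^2\ge(\theta_n(\theta_n+1))^{-2}\ge f_n$. This proves (11).

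*The instance.* Take $p=3$, with $z=(\alpha,x,\beta)\in\mathbb R\times\mathbb R^3\times\mathbb R$ and $u=(a,e,\rho)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$. Set

$$
G(z,u)=Q_e(x-a,\alpha-\beta)-\rho\arctan\alpha,\qquad Q_e(y,s)=\|y\|^2+s^2+h(\langle e,y\rangle,s).
$$

Let $g_1$ be the indicator function of $\{\alpha\ge0\}$, and let $g_2=g_3=0$. Write $b_n=(a_n,e_n,\rho_n)$, and let $\Gamma$ be the set of limit points of $\{b_n\}$. Define $g_0(b_n)=f_n$ for $n\ge N$, $g_0=0$ on $\Gamma$, and $g_0=\infty$ elsewhere.

The domain of $g_0$ is compact and $g_0$ is continuous on it, so $g_0$ is lower semi-continuous. On this domain $\|e\|=1$ and $0\le\rho\le\frac12$, with $\rho=0$ exactly on $\Gamma$. The function $G$ is $C^1$, and $F$ is bounded from below.

For $u\in\operatorname{dom}g_0$ and every $z$, the Hessian of $G$ in any one of the blocks $\alpha$, $x$, $\beta$ has its eigenvalues in $[\frac12,\frac72]$. When $\alpha=\beta$, the subproblem in $x$ is $\|x-a\|^2$ plus a constant. Along iterates with $\alpha=\beta$, Assumptions 1 and 2 therefore hold with $L_1^k=L_3^k=\frac72$, $L_2^k=2$ and $\sigma=\frac12$.

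*The iterates.* We check that $z^k=(0,a_n,0)$ and $u^k=b_n$, where $n=N+k$, form a run of Algorithm 1.

- We have $F(z^k,u)=\|a_n-a\|^2+g_0(u)$. By (11), which extends to $\Gamma$ by taking limits, $b_{n+1}$ is a minimizer.
- In the subproblem for $\alpha$, the smooth part has derivative $h_s(\ell_{n+1},0)-\rho_{n+1}=0$ at $\alpha=0$. FISTA therefore stays at $0$.
- In the subproblem for $x$, every step (3) returns $a_{n+1}$.
- The subproblem for $\beta$ is then $\beta^2$, and FISTA again stays at $0$.

This sequence is bounded. Since $\theta_n\to\infty$ and $\theta_{n+1}-\theta_n\to0$, the points $a_n$ accumulate on a whole circle, so $\{z^k\}$ does not converge.

*The KL property.* Fix $\bar w=(\bar z,\bar u)\in\operatorname{dom}F$. Let $w\in\operatorname{dom}F$ be close to $\bar w$, and let $\xi\in\partial F(w)$. Write $Q$ and $\nabla Q$ for the value and gradient of $Q_e$ at $(x-a,\alpha-\beta)$, and $\bar Q$ for the corresponding value at $\bar w$. By (2), we have $(\xi_x,-\xi_\beta)=\nabla Q$ and $\xi_\alpha+\xi_\beta\le-\rho/(1+\alpha^2)$. Hence there is $\kappa>0$ such that, near $\bar w$,

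$$
\|\xi\|\ge\|\nabla Q\|\qquad\text{and}\qquad\|\xi\|\ge\kappa\rho. \tag{12}
$$

If $\bar u=b_n$ for some $n$, then $\|\xi\|$ is bounded away from zero near $\bar w$, and (1) holds with a linear $\chi$.

Now let $\bar u\in\Gamma$ and $\varepsilon\equiv F(w)-F(\bar w)>0$. Since $\rho\arctan\alpha\ge0$, we have $\varepsilon\le(Q-\bar Q)+g_0(u)$. Both terms tend to zero as $w\to\bar w$ in $\operatorname{dom}F$, and one of them is at least $\varepsilon/2$.

Suppose first that $Q-\bar Q\ge\varepsilon/2$. The real exponential field is o-minimal [15], and every $C^1$ function definable in an o-minimal structure has the KL property [10] (see also [1]). So $Q_{\bar e}$ satisfies (1) at $(\bar x-\bar a,\bar\alpha-\bar\beta)$ with some function $\chi_1$. For a unit vector $e$ near $\bar e$, we have $Q_e(y,s)=Q_{\bar e}(Ry,s)$, where $R$ is a rotation near the identity with $Re=\bar e$. Consequently $\chi_1'(Q-\bar Q)\|\nabla Q\|\ge1$ for $w$ close enough to $\bar w$. Concavity and (12) give $\chi_1'(\varepsilon/2)\|\xi\|\ge1$.

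Suppose instead that $g_0(u)\ge\varepsilon/2$. Then $u=b_n$ and $f_n\ge\varepsilon/2$, where $n$ is as large as we wish if $w$ is close enough to $\bar w$. The function $\chi_2(t)=1/\log(1/t)$, with $\chi_2(0)=0$, is concave near $0$ and has derivative $1/(t\log^2t)$. By (10), $\chi_2'(f_n)\rho_n\to2/5$. Concavity and (12) give $\chi_2'(\varepsilon/2)\|\xi\|\ge\kappa/3$.

In both cases, (1) holds with $\chi(t)=2\chi_1(t/2)+(6/\kappa)\chi_2(t/2)$. □
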